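# On the Best Achievable Signal-to-Noise Ratio of Unbiased Alpha Divergence Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Two standard unbiased estimators of the gradient of an alpha-divergence are known to have a signal-to-noise ratio (SNR) that is exponentially small in the dimension $d$, for factorized and for Gaussian targets. This leaves open whether a better estimator could avoid the problem. We study all unbiased estimators that evaluate the target and its gradient at no more than $N$ adaptively chosen points. For $\alpha\neq0$, the best worst-case SNR over smooth, strongly log-concave targets is $\exp(-\widetilde\Theta(d/N))$, up to a factor of order $d$. The notation hides only powers of $\log N$. For Gaussians we obtain an explicit exponent in terms of the spectrum, whose constant is sharp as $\alpha\to0$. For factorized targets whose factors can be evaluated separately, the answer is $\exp(-\Theta(d/N^5))$. Thus no unbiased estimator of fixed cost escapes exponential decay, but a budget nearly linear in $d$ removes it.

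## 1. Introduction

Variational inference (VI) fits a distribution $q_w$ to a target $p$, usually by minimizing $\mathrm{KL}(q_w\|p)$. Alpha-divergences are an attractive alternative because they can discourage approximations that are too narrow (Minka, 2005). The most direct way to minimize one is stochastic optimization with unbiased gradients (Dieng et al., 2017).

Geffner and Domke (2021) identified a serious obstacle. They computed the SNR of reparameterization estimators for factorized and Gaussian distributions, and showed that it decays exponentially in $d$ when $\alpha\ne0$. Their theorems concern two specific formulas. They do not cover control variates, adapted proposals, annealing, or other ways of using the same evaluations of $p$.

This paper determines what any unbiased estimator can achieve. Informally, averaging $N$ independent estimates multiplies an exponentially small SNR by at most $N$, while the best use of $N$ evaluations takes roughly its $N$-th root.

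Section 3 introduces two estimators. Section 4 gives upper and lower bounds in three scenarios.

- **Fully-factorized distributions** (Theorem 1). Near any regular product of identical factors, the optimal SNR of a gradient component is $\exp(-\Theta(d/N^5))$.
- **Gaussians** (Theorem 2). The optimal exponent is of order $V/N$, where $V$ measures the spread of the spectrum. The constant tends to $1/2$ as $\alpha\to0$.
- **Strongly log-concave distributions** (Theorem 3, our main result). The optimal SNR lies between $(c/d)\exp(-Cd\log^9(2N)/N)$ and $C\exp(-cd/N)$.

The negative results allow signed estimators, adaptive queries and unlimited computation. The positive part of Theorem 3 needs neither product structure nor third derivatives. It holds for every $N$, including $N\ll d$, where events of exponentially small probability can dominate the second moment.

## 2. Preliminaries

**Alpha-divergences.** Fix $\alpha\neq0$, and write $h=p^\alpha q_w^{1-\alpha}$ and $Z=\int h$. The divergence $D_\alpha(p\|q_w)=(Z-1)/(\alpha(\alpha-1))$ has gradient

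$$\mu(p)=-\frac1\alpha\int h\,\nabla_w\log q_w. \tag{1}$$

Equation (1) also covers $\alpha=1$. As usual in Bayesian inference, $p$ may be unnormalized, which rescales $\mu$ by a positive constant. We also give negative results for normalized $p$.

Outside Section 4.1, $q_w=\mathcal N(0,SS^\top)$ with $w=S$, and coordinates are chosen so that currently $S=I$. Undoing this choice changes an SNR by at most the condition number of $SS^\top$. Integration by parts gives

$$\mu(p)=\int h\,g,\qquad g(z)=-(\nabla\log p(z)+z)z^\top. \tag{2}$$

**Targets.** Fix $0<a<b$. Let $\mathcal C$ be the class of targets with $\log p\in C^2$, mode at the origin, and $aI\preceq-\nabla^2\log p\preceq bI$. Put $\nu(\lambda)=1+\alpha(\lambda-1)$, and let $\nu_-<\nu_+$ be its extreme values on $[a,b]$. We assume $\nu_->0$. This is exactly the condition for $Z$ to be finite throughout $\mathcal C$, and it is automatic for $0<\alpha\le1$. Define

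$$\kappa=\nu_+/\nu_-,\qquad \ell=\log\kappa,\qquad \rho=1-1/\kappa .$$

Unless stated otherwise, positive constants $c,C$ depend only on $\alpha,a,b$.

**Estimators and their SNR.** A query at $z$ returns $\log p(z)$ and $\nabla\log p(z)$. An *$N$-query estimator* $G$ is any randomized adaptive procedure that makes at most $N$ queries on every run. It is unbiased on a class if $\mathbb EG=\mu(p)$ for every $p$ in that class. Following Geffner and Domke, we set $\mathrm{SNR}[G]=\|\mathbb EG\|^2/\mathbb E\|G\|^2$, with the Frobenius norm for matrices. An infinite second moment gives SNR zero. The optimal SNR on a class $\mathcal P$ is

$$\mathrm{SNR}^*_N(\mathcal P)=\sup_G\,\inf_{p\in\mathcal P}\mathrm{SNR}[G],$$

where $G$ ranges over $N$-query estimators unbiased on $\mathcal P$. Some worst case is necessary, since a control variate can make an estimator exact at any single target.

**Analyses of particular estimators.** Daudel et al. (2023) and Daudel and Roueff (2024) study gradients of importance-weighted Rényi bounds. Andrade (2026) finds exponential dependence on $d$ for a self-normalized path gradient under factorization. These results again concern fixed estimators, which are biased for the divergence itself.

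**Query complexity.** The closest bound we know for arbitrary algorithms is due to Ge, Lee and Lu (2020). They show that estimating a well-conditioned log-concave normalizing constant needs $d^{1-o(1)}$ queries. By averaging, this limits the SNR of such an estimate only polynomially. Recent samplers use subpolynomially many queries (OpenAI, 2026), but a total variation guarantee gives neither unbiasedness nor control of importance weights.

## 3. Gradient Estimators

Both of our estimators produce a point $z$ and a weight $W\ge0$ satisfying

$$\mathbb E[W\psi(z)]=\int h\,\psi \tag{3}$$

for every $h$-integrable $\psi$, and return $G=Wg(z)$. The doubly reparameterized estimator of Geffner and Domke is the case $z\sim q$, $W=(p/q)^\alpha$. Appendix A verifies (3), which requires neither Gaussianity nor log-concavity.

We work in the variable $x=\sqrt{\nu_+}\,z$. Define $f$ and $F=\nabla f$ by

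$$e^{f(x)}\mathcal N(x|0,I)=\nu_+^{-d/2}\,h(x/\sqrt{\nu_+}).$$

One query gives $f(x)$ and $F(x)$. For $p\in\mathcal C$ we have $F(0)=0$ and $0\preceq\nabla F\preceq\rho I$.

**The shear estimator.** Choose $\nu_0\in[\nu_-,\nu_+]$. Put $s_0=1-\nu_0/\nu_+$, $\varphi=\mathcal N(0,(\nu_+/\nu_0)I)$, and

$$m_k=\lceil N(1-\rho)^2\rho^{k-1}\rceil,\qquad b_k(x)=\frac{F^{\circ k}(x)-s_0^kx}{2km_k}\qquad(k\ge1),$$

where $F^{\circ k}$ is the $k$-fold composition. Draw $x_0\sim\varphi$. For each $k$, perform $m_k-1$ steps of the form

$$\xi_i\sim\varphi,\qquad x_i=x_{i-1}+b_k(x_{i-1}+\xi_i),\qquad \xi_i'=\xi_i-b_k(x_{i-1}+\xi_i).$$

After all $n$ steps, output $z=x_n/\sqrt{\nu_+}$ and

$$W=\frac{e^{f(x_n)}\mathcal N(x_n|0,I)}{\varphi(x_0)}\prod_{i=1}^n\frac{\varphi(\xi_i')}{\varphi(\xi_i)}.$$

Since $\sum_kk(m_k-1)<N$, this takes at most $N$ queries, including the final one.

The steps are additive couplings (Dinh et al., 2015). Related ideas are the use of noise in place of a Jacobian determinant (Peng and Gao, 2024) and the splitting of a determinant into factors near the identity (Leder et al., 2014).

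**The diffusion estimator.** Simulate $dX_t=\hat u_t\,dt+dB_t$ from $X_0=0$, with a piecewise constant drift. Output $z=X_1/\sqrt{\nu_+}$ and

$$W=\exp\Big(f(X_1)-\int_0^1\hat u_t\cdot dX_t+\frac12\int_0^1|\hat u_t|^2dt\Big). \tag{4}$$

The weight would be constant under the drift of Föllmer (1985). That drift, $u(t,y)$, is the mean of $F$ under the density proportional to $e^{f}\mathcal N(y,(1-t)I)$.

We approximate it by Langevin chains. Let $\zeta$ be a stationary Ornstein–Uhlenbeck process with covariance $e^{-|r-r'|}I$. For a step size $\eta=2^{-j}$ and an integer $T$, start from $v(-T)=0$ and iterate

$$v(r+\eta)=e^{-\eta}v(r)+(1-e^{-\eta})\,F\big(y+\sigma\zeta(r)+\sigma^2v(r)\big). \tag{5}$$

Call the result $Y^T_\eta(\sigma,y)=v(0)$. Square brackets will denote evaluation along the path, so that $Y_\eta^T[t]=Y_\eta^T(\sqrt{1-t},X_t)$.

Fix an integer $L\geq1$ and a large constant $C_0$. Take $T=\lceil2\kappa L\rceil$, and split $[0,1)$ into blocks of length $\delta=1/\lceil C_0L^4\rceil$. For $t$ in a block, let $t_l$ be $t$ rounded down to a multiple of $\delta2^{-l}$. In particular, $t_0$ is the start of the block. Using one common $\zeta$, define

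$$H_j=Y^T_{2^{-j}}-Y^T_{2^{1-j}},\qquad H_{jl}(t)=H_j[t_l]-H_j[t_{l-1}],$$

omitting the subtracted term when $j=0$ or $l=0$, respectively. The drift is

$$\hat u_t=\sum_{j,l\ge0,\ j+l\le L}\ \frac1{2^{L-j-l}}\sum_{i=1}^{2^{L-j-l}}H^{(i)}_{jl}(t). \tag{6}$$

Each triple $(j,l,i)$ has its own independent $\zeta$, which is kept throughout a block and redrawn for the next. One copy of $H_{jl}$ costs at most $2T2^{j+l}$ queries per block. The total is therefore at most $CL^72^L$.

Weights of the form (4) appear in Zhang and Chen (2022), and inner Langevin chains in Huang et al. (2024). Equation (6) is a multi-index Monte Carlo sum (Heinrich, 2001; Haji-Ali et al., 2016). Wang and Zhang (2026) suggest using multilevel methods for this drift. Our contribution is the analysis: we control the mixed differences using only a Hessian bound, and then control moments of $W$.

## 4. SNR Analysis

We state each result and then interpret it. Proofs are in Appendix B.

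### 4.1 Fully-Factorized Distributions

Let $q_w(z)=\prod_iq_{w_i}(z_i)$, with one parameter per factor and all factors currently equal to $q_1$. Assume that $q_1$ is positive, and that it and its score in $w_1$ are continuous. Let $p_0$ be a positive $C^2$ density on $\mathbb R$ such that $\int p_0^\alpha q_1^{1-\alpha}$ is finite and the one-dimensional gradient (1) is finite and nonzero.

Fix a compact interval $B$ of positive length and a sufficiently small $\varepsilon>0$. Let $\mathcal F$ consist of the targets $\prod_ip_0(z_i)e^{\phi_i(z_i)}$, where each $\phi_i$ is supported in $B$ and $\|\phi_i\|_{C^2}\le\varepsilon$. Here a query returns the value and derivative of every factor separately.

**Theorem 1.** *For estimation of any one component of the gradient, and all $d,N\ge1$,*

$$e^{-Cd/N^5}\le \mathrm{SNR}^*_N(\mathcal F)\le e^{-c(d-1)/N^5},$$

*where $c,C>0$ do not depend on $d$ or $N$. The right inequality holds even if queries also return all existing higher derivatives. If $\alpha\neq1$ and $p_0/q_1$ is not constant on $B$, it also holds when the factors are required to be normalized.*

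Geffner and Domke's first theorem gives one factor smaller than one for each mismatched coordinate, for their two estimators. Theorem 1 shows that such a product is unavoidable, even for an estimator that knows the factorization and uses Hessians.

### 4.2 Gaussians with Arbitrary Covariances

Let $p(z)\propto\exp(-z^\top Az/2)$, where $A$ has spectrum $\Lambda=(\lambda_1,\dots,\lambda_d)\in[a,b]^d$. In the original coordinates these are the eigenvalues of $\Sigma_p^{-1}\Sigma_q$. Define

$$\ell_i=\log\nu(\lambda_i),\qquad \bar\ell=\frac1d\sum_i\ell_i,\qquad V=\sum_i(\ell_i-\bar\ell)^2.$$

**Theorem 2.** *Suppose $\Lambda$ has $R\ge2$ distinct values.*

*(i) For every $N$-query estimator that is unbiased on the Gaussians in $\mathcal C$, there is a Gaussian target with spectrum $\Lambda$ for which*

$$\mathrm{SNR}[G]\le\exp\Big(-\frac{V}{2(1+2\ell)N}+(1+2\ell)R\Big).$$

*(ii) There is $\gamma=\gamma(\ell)$, tending to $1$ as $\ell\to0$, with the following property. If $N\ge16\gamma\ell^2$, then for every Gaussian target with spectrum $\Lambda$, the shear estimator with $\nu_0=e^{\bar\ell}$ satisfies*

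$$\mathrm{SNR}[G]\ge\frac1{9\kappa^2(d+2)}\exp\Big(-\frac{\gamma V}{2N}\Big).$$

When $V/N$ dominates $R+\log d$, the two exponents agree up to a constant factor. That factor tends to one as $\alpha\to0$. For a rotation-equivariant estimator, (i) holds for every eigenbasis.

For comparison, the exponential factor in Geffner and Domke's exact formula is $\exp(-(\frac12+o(1))\sum_i\ell_i^2)$ as $\alpha\to0$. Theorem 2 says that, to leading order, only two improvements are possible. One can center the $\ell_i$, and one can divide the exponent by $N$.

**Example.** Take $\alpha=0.4$, with half of the eigenvalues equal to $2$ and half equal to $8$. Part (i) gives $\mathrm{SNR}\le\exp(6-d/(25N))$. For $d=10^4$ and ten queries, every unbiased estimator has SNR below $2\times10^{-15}$ on some such target.

### 4.3 Strongly Log-Concave Distributions

We now consider the whole class $\mathcal C$. An SNR guarantee needs a nonzero gradient, which we ensure by assuming $1\notin[a,b]$.

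**Theorem 3.** *Suppose $1\notin[a,b]$. For all $d,N\ge1$,*

$$\frac cd\exp\Big(-\frac{Cd\log^9(2N)}N\Big)\le\mathrm{SNR}^*_N(\mathcal C)\le C\exp\Big(-\frac{cd}N\Big). \tag{7}$$

*If $\alpha\ne1$, the same bounds hold for the normalized members of $\mathcal C$. Whether or not $1\in[a,b]$, there is an $N$-query pair $(z,W)$ satisfying (3) and*

$$\mathbb EW^3\le Z^3\exp\big(Cd\log^9(2N)/N\big)\qquad\text{for all }p\in\mathcal C. \tag{8}$$

The diffusion estimator attains (8) once $N$ exceeds a constant. Up to logarithms in the exponent, Gaussians are therefore already the hardest targets in $\mathcal C$. The guarantee also covers Gaussians with $1+2\alpha(\lambda_i-1)\le0$, for which the doubly reparameterized estimator has infinite variance.

### 4.4 Effect of the Budget on Optimization

Standard guarantees for stochastic gradient descent scale with $1/\mathrm{SNR}$ (Bottou et al., 2018). By Theorem 3, an inverse-polynomial SNR on $\mathcal C$ requires $\Omega(d/\log d)$ queries per estimate. Conversely, $O(d\log^9d)$ queries give an SNR of at least $c/d$. This is the order of the value $1/(d+2)$ that Geffner and Domke obtain for ordinary VI on Gaussians with one query.

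## 5. Discussion

Exponential decay of the SNR is forced by unbiasedness and a bounded number of evaluations. It is not specific to reparameterization. However, the exponential *cost* of averaging standard estimates can be avoided for smooth, strongly log-concave targets.

The negative results have two limits. First, the budget must hold on every run. Running an expensive estimator with probability $\theta$ and dividing by $\theta$ multiplies both its expected cost and its SNR by $\theta$, so no exponential bound holds on $\mathcal C$ for expected cost. Second, they concern estimators of $\mu$, and do not exclude optimization methods that estimate only its direction.

The positive results concern one gradient evaluation, with $q$ centered at the mode in Theorems 2 and 3. We have not optimized the constants or tested the estimators numerically. It remains open whether the logarithms in (7) can be removed, and how the optimal exponent grows for large $\kappa$.

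## A. Derivation of Estimators

**Shear estimator.** Each step fixes $x+\xi$ and translates $x-\xi$ by a function of $x+\xi$. Hence $(x_0,\xi_1,\dots,\xi_n)\mapsto(x_n,\xi'_1,\dots,\xi'_n)$ is a bijection preserving Lebesgue measure. Changing variables and integrating out the $\xi'_i$ gives (3).

**Diffusion estimator.** Condition on all the processes $\zeta$. The drift is constant on each cell of the finest time grid, and depends only on grid values of $X$ up to the start of that cell. Multiplying the Gaussian transition densities shows that the simulated grid path has density $\exp(\int\hat u\cdot dX-\frac12\int|\hat u|^2dt)$ relative to Brownian motion. So $\mathbb E[W\psi(X_1)]=\int\psi\,e^f\mathcal N(0,I)$, which is (3) after rescaling.

## B. Proofs

### B.1 Fully-Factorized Distributions

*Proof of Theorem 1.* The bumps and the quadrature rule below are classical (Bakhvalov, 1959). Products of bump constructions were also used by Ge et al. (2020). Let $\mu_j$ be the component to be estimated, and put $Z_i=\int p_i^\alpha q_1^{1-\alpha}$. Then $\mu_j$ is the one-dimensional gradient of factor $j$ times $\prod_{i\ne j}Z_i$.

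**Upper bound.** Split $B$ into $n=2N$ equal cells. Let $\psi_m$ be a fixed nonnegative smooth bump of height one, rescaled to lie in the interior of cell $m$. Put $p_j=p_0$ and

$$p_i=p_0+\theta n^{-2}\sum_{m=1}^ns_{im}\psi_m\qquad(i\ne j),$$

where the $s_{im}$ are independent fair bits. For a small constant $\theta$, all these targets lie in $\mathcal F$, and the $Z_i$ lie in a fixed compact subset of $(0,\infty)$.

The supports are disjoint, so $Z_i$ is affine in the bits. The coefficient of $s_{im}$ is

$$\alpha\theta n^{-2}\int(q_1/p_0)^{1-\alpha}\psi_m+O(\theta^2n^{-5}).$$

For small $\theta$, its magnitude is at least $cn^{-3}$.

In the normalized case, choose two subintervals of $B$ of equal length on which the ranges of $(q_1/p_0)^{1-\alpha}$ are separated. Split each into $n$ cells. Let $\psi_m$ be the bump in the $m$-th cell of the first minus the bump in the $m$-th cell of the second. Then $\int p_i=1$, and the bound on the coefficients still holds.

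The answer to a query depends on at most one bit per factor. Reveal those bits, and let $\mathcal T$ denote the resulting transcript together with the estimator's random seed. Given $\mathcal T$, the hidden bits are independent and fair, and every factor $i\neq j$ has at least $N$ of them. So the $Z_i$ are conditionally independent, with conditional variances at least $cN^{-5}$. The same holds for $1/Z_i$, since inversion is bi-Lipschitz on their range. Therefore

$$\frac{\mathbb E[\mu_j^{-1}|\mathcal T]^2}{\mathbb E[\mu_j^{-2}|\mathcal T]}\le(1-cN^{-5})^{d-1}.$$

The output $G$ is a function of $\mathcal T$. Unbiasedness and Cauchy–Schwarz give

$$1=\mathbb E\big[G\,\mathbb E[\mu_j^{-1}|\mathcal T]\big]^2\le\mathbb E[G^2/\mu_j^2]\,(1-cN^{-5})^{d-1}.$$

The quantity $\mathbb E[G^2/\mu_j^2]$ is the average of $1/\mathrm{SNR}$ over the random target. Some target therefore satisfies the claimed bound.

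**Lower bound.** Each of the $d$ factors of $\mu_j$ is a known constant plus $\int_B\omega\,e^{\alpha\phi_i}$, for a known bounded function $\omega$. For small $\varepsilon$, all these factors are bounded away from zero.

For $N\ge2$, split $B$ into $\lfloor N/2\rfloor$ equal cells. In each cell, one query gives a first-order Taylor approximation of $e^{\alpha\phi_i}$ with error $O(N^{-2})$. Integrate this approximation against $\omega$ exactly, and estimate the remainder from one uniform point of the cell. The result is unbiased, with variance at most $CN(N^{-1}N^{-2})^2=CN^{-5}$. For $N=1$, use one uniform point of $B$.

Choose the random points independently across coordinates and multiply the $d$ estimates. The product is unbiased and has SNR at least $(1+CN^{-5})^{-d}$. ∎

### B.2 Full-Rank Gaussians

In Lemma 4 and the proof of part (i), $r$ indexes the distinct eigenvalues and $k_r$ denotes their multiplicities. The argument combines the change of measure of Chapman and Robbins (1951) with rotation invariance, as used for matrix-vector queries by Braverman et al. (2020) and Chewi et al. (2023).

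**Lemma 4.** *Let $j_r$ be integers with $\sum_rj_r=0$, such that $k_r>N+2|j_r|$ whenever $j_r\ne0$. Every estimator as in Theorem 2(i) has, on some Gaussian with multiplicities $k$,*

$$\mathrm{SNR}[G]\le2\exp\Big(\sum_rj_r\ell_r+\sum_{r:\,j_r\ne0}\frac{Nj_r^2}{2(k_r-N-2|j_r|)}\Big).$$

*If also $\sum_rj_r\log\lambda_r=0$, the statement holds with all targets normalized.*

*Proof.* We compare random targets with multiplicities $k$ and $k'=k+j$, using the same value of $p(0)$. Under the additional condition the determinants agree, so both can be normalized. Eigenspaces with $j_r=0$ are fixed and known. The others form a uniformly random orthogonal decomposition of the remaining space, with projections $\Pi_r$. Strengthen the oracle so that a query $z$ returns every $\Pi_rz$.

We claim that after $i$ queries the transcript specifies $i$ orthonormal vectors in each random eigenspace. Moreover, the decomposition of the unexplored complement $E_i$ is conditionally uniform, with dimensions $k_r-i$.

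Assume this at step $i<N$. The projections are known on $E_i^\perp$, so we may take the next query to be a unit vector $v\in E_i$. The vector $\omega^{(i)}=(|\Pi_rv|^2)_r$ is Dirichlet with parameters $(k_r-i)/2$, independently of the past. The orthogonal maps of $E_i$ that fix $v$ act transitively on the answers with a given $\omega^{(i)}$. So the law of the answer given $\omega^{(i)}$ is the same under $k$ and $k'$. The maps that fix the whole answer act transitively on decompositions of $E_{i+1}$, which proves the claim at step $i+1$.

The likelihood ratio $\mathcal L$ of the two transcripts is thus a product of $N$ independent ratios of Dirichlet densities. With $s_{ri}=(k_r-i)/2$, the Dirichlet integral and $\sum_rj_r=0$ give

$$\mathbb E_k\mathcal L^2=\prod_{i=0}^{N-1}\prod_{r:\,j_r\ne0}\frac{\Gamma(s_{ri})\Gamma(s_{ri}+j_r)}{\Gamma(s_{ri}+j_r/2)^2}.$$

For $x>1/2$ we have $(\log\Gamma)''(x)=\sum_{m\ge0}(x+m)^{-2}\le(x-\frac12)^{-1}$. Hence the logarithm of each factor is at most $j_r^2/(2(k_r-N-2|j_r|))$.

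By (2), $\mu=Z(A-I)\nu(A)^{-1}$, with $Z$ proportional to $\det\nu(A)^{-1/2}$. Its norm depends only on the multiplicities. Since $k_r'\ge k_r/2$,

$$\|\mu_k\|^2/\|\mu_{k'}\|^2\le2\exp\Big(\sum_rj_r\ell_r\Big).$$

Finally, unbiasedness gives

$$\|\mu_{k'}\|^2\le(\mathbb E_{k'}\|G\|)^2\le\mathbb E_k\mathcal L^2\cdot\mathbb E_k\|G\|^2.$$

Some target has second moment at least the average $\mathbb E_k\|G\|^2$, or arbitrarily large if that average is infinite. This proves the lemma. ∎

*Proof of Theorem 2(i).* Put $\tau=1/(1+2\ell)$ and $\tilde k_r=(k_r-4N)_+$. If all $\tilde k_r$ vanish, then $V\le4NR\ell^2$ and the claimed bound exceeds one.

Otherwise, let $y_r$ be $\ell_r$ minus its $\tilde k$-weighted mean. Then $|y_r|\le\ell$ and

$$\tilde V:=\sum_r\tilde k_ry_r^2\ge V-4NR\ell^2.$$

The numbers $j_r^*=-\tau\tilde k_ry_r/N$ sum to zero. Round each to its floor or ceiling $j_r$ so that the sum remains zero. Then

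$$\sum_rj_r\ell_r=\sum_rj_ry_r\le-\tau\tilde V/N+R\ell .$$

If $\tilde k_r=0$, then $j_r=0$. If $\tilde k_r>0$, then $k_r-N-2|j_r|\ge N+(1-2\tau\ell)\tilde k_r=N+\tau\tilde k_r$. By Cauchy–Schwarz,

$$\frac{N(|j_r^*|+1)^2}{2(N+\tau\tilde k_r)}\le\frac{\tau\tilde k_ry_r^2}{2N}+\frac12 .$$

Lemma 4 now bounds $\log\mathrm{SNR}$ by $-\tau V/(2N)+R(2\tau\ell^2+\ell+\frac12)+\log2$. To finish, use $2\tau\ell^2\le\ell$ and $\log2\le R/2$. ∎

*Proof of Theorem 2(ii).* The estimator acts independently on the eigendirections of $A$. Fix one, with eigenvalue $\lambda$. Put $y=\log(\nu(\lambda)/\nu_0)$, $s=1-\nu(\lambda)/\nu_+$ and $\beta_k=(s^k-s_0^k)/(2k)$. The $\beta_k$ have a common sign, sum to $-y/2$, and satisfy $|\beta_k|\le\rho^{k-1}|y|/2$.

In a step of type $k$, the map $b_k$ is multiplication by $c_i=\beta_k/m_k$. Define also $c_0=\sum_k\beta_k/m_k$. The vector $\mathbf c=(c_0,\dots,c_n)$ has sum $-y/2$, and $\|\mathbf c\|_1=|y|/2\le\ell/2$. It is a sum over $k$ of vectors having $m_k$ entries equal to $\beta_k/m_k$. Therefore

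$$|\mathbf c|\le\sum_k\frac{|\beta_k|}{\sqrt{m_k}}\le\frac{|y|}{2\sqrt N(1-\rho)(1-\sqrt\rho)}. \tag{9}$$

Let $K$ be the matrix taking $(x_0,\xi_1,\dots,\xi_n)$ to $(e^{y/2}x_n,\xi_1',\dots,\xi_n')$. With $P_{ji}=\prod_{j<l\le i}(1+c_l)$, its nonzero entries are, for $i\ge1$ and $1\le j<i$,

$$K_{00}=e^{y/2}P_{0n},\quad K_{0i}=e^{y/2}c_iP_{in},\quad K_{i0}=-c_iP_{0,i-1},\quad K_{ii}=1-c_i,\quad K_{ij}=-c_ic_jP_{j,i-1}.$$

In this paragraph, implied constants depend only on $\ell$ and stay bounded as $\ell\to0$. We have $P_{ji}=1+O(\ell)$, and

$$K_{00}=e^{-c_0}\prod_{i\ge1}(1+c_i)e^{-c_i}=1-c_0+O(|\mathbf c|^2).$$

Since $|\mathbf c|^2\le\ell|\mathbf c|$, it follows that $K=I-\operatorname{diag}(\mathbf c)+\Omega+E$. Here $\Omega_{0i}=-\Omega_{i0}=c_i$ are the only nonzero entries of $\Omega$, and $\|E\|_F=O(\ell|\mathbf c|)$. The antisymmetric part cancels to first order in $M=K^\top K$. By (9),

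$$\|M-I\|_F\le2(1+O(\ell))|\mathbf c|\le\gamma_0|y|/\sqrt N,$$

for some $\gamma_0(\ell)$ tending to $1$ as $\ell\to0$.

Put $\delta_0=\min(1/4,\gamma_0\ell)$ and $\gamma=\gamma_0^2/(1-2\delta_0)$. The assumption on $N$ gives $\|M-I\|_F\le\delta_0$. This eigendirection contributes to $W$ a factor proportional to $\exp(-\chi^\top(M-I)\chi/2)$, with $\chi$ standard Gaussian. The second moment of this factor divided by its squared mean is

$$\frac{\det M}{\sqrt{\det(2M-I)}}=\prod_{m\in\operatorname{spec}M}\Big(1+\frac{(m-1)^2}{2m-1}\Big)^{1/2}\le\exp\Big(\frac{\gamma y^2}{2N}\Big).$$

Multiplying over directions gives $\mathbb EW^2\le Z^2e^{\gamma V/(2N)}$.

Under the law reweighted by $W^2$, the vector $\chi$ has covariance $(2M-I)^{-1}\preceq2I$. The corresponding coordinate of $z$ is $(K\chi)_0/\sqrt{\nu(\lambda)}$. So $z$ is centered Gaussian with covariance at most $3I/\nu_-$, and Gaussian fourth moments give

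$$\mathbb E\|G\|^2\le9\nu_-^{-2}(d+2)\|A-I\|_F^2\,\mathbb EW^2.$$

Comparing with $\|\mu\|^2\ge Z^2\nu_+^{-2}\|A-I\|_F^2$ completes the proof. ∎

### B.3 Log-Concave Distributions: Auxiliary Lemmas

Write $J=\nabla F$ and $D_y=\sqrt{d+|y|^2}$. For random vectors and matrices, $\|\cdot\|_2$ is the $L^2$ norm of the Euclidean or Frobenius norm.

Fix $\sigma\in(0,1]$. Let $\bar r=\eta\lfloor r/\eta\rfloor$ for $0<\eta\le1$, and $\bar r=r$ for $\eta=0$. The stationary version of (5) is

$$v^\eta(s)=\int_{-\infty}^se^{r-s}F(x^\eta(\bar r))\,dr,\qquad x^\eta=y+\sigma\zeta+\sigma^2v^\eta,\qquad Y_\eta=v^\eta(0). \tag{10}$$

A step of (5) contracts distances in $v$ by $1-(1-e^{-\eta})/\kappa\le e^{-\eta/(2\kappa)}$. For $\eta=0$, the corresponding differential equation contracts at rate $1/\kappa$. So (10) is well defined as the limit $T\to\infty$, and may be differentiated in $y$.

Contraction also controls perturbations of the input $y+\sigma\zeta(\cdot)$. They change $Y_\eta$ and $Y_\eta^T$ by at most $\kappa$ times a deterministic weighted time average of their size. A change in the coefficient $\sigma^2$ can be treated as such a perturbation. Since $F(0)=0$, we obtain

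$$\|x^\eta(s)\|_2+\|v^\eta(s)\|_2\le CD_y,\qquad\|Y_\eta^T-Y_\eta\|_2\le Ce^{-T/(2\kappa)}D_y, \tag{11}$$

$$\|Y_\eta(\sigma,y)-Y_\eta(\sigma',y')\|_2\le C\big(|y-y'|+|\sigma-\sigma'|D_y\big). \tag{12}$$

The process $x=x^0$ solves $dx=(y-x+\sigma^2F(x))\,ds+\sqrt2\,\sigma\,dB'$, where $B'$ drives $\zeta$. It is the stationary, reversible Langevin diffusion for the density proportional to $e^f\mathcal N(y,\sigma^2I)$. In particular, $u(t,y)=\mathbb EY_0(\sqrt{1-t},y)$, which is $\kappa$-Lipschitz in $y$.

The first lemma is a Riemann-sum estimate of the kind studied by Altmeyer and Chorowski (2018).

**Lemma 5.** *For $r<s$, let $\mathcal E_\phi=\int_r^s[\phi(x(\bar t))-\phi(x(t))]\,dt$. Then*

$$\|\mathcal E_F\|_2^2\le C(1+s-r)\eta^2d,\qquad\|\mathcal E_J\|_2^2\le C(1+s-r)\eta d.$$

*Proof.* By reversibility and the spectral theorem,

$$\mathbb E\langle\phi(x(t)),\phi(x(t'))\rangle=\int_{[0,\infty)} e^{-\lambda|t-t'|}\,m_\phi(d\lambda)$$

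for a nonnegative measure $m_\phi$. Here $\int dm_J=\mathbb E\|J\|_F^2\le d$, and the Dirichlet form gives $\int\lambda\,dm_F=\sigma^2\mathbb E\|J\|_F^2\le d$.

In each grid cell, $\mathcal E_\phi$ integrates $\phi(x(\cdot))$ against a signed measure with total mass zero and positive part at most $\eta$. Fix $\lambda$ and put $\theta=1-e^{-\lambda\eta}$. For the kernel $e^{-\lambda|t-t'|}$, a cell paired with itself contributes at most $4\eta^2\theta$. For cells $i<j$ the kernel factorizes, and the contribution is at most $\eta^2\theta^2(1-\theta)^{j-i-1}$ in absolute value.

There are at most $(s-r)/\eta+2$ cells, so the total is at most $C(1+s-r)\eta\theta$. Now integrate in $\lambda$, using $\theta\le\lambda\eta$ for $F$ and $\theta\le1$ for $J$. ∎

The next lemma shows that the Jacobians of the chains converge at a definite rate, although no modulus of continuity is assumed for $J$. Gaussian smoothing plays a similar role for Euler schemes with rough coefficients (Butkovsky et al., 2021). The first estimate is akin to the Langevin bias bound of Pedrotti and Whalley (2026).

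**Lemma 6.** *The error $\Psi_\eta=Y_\eta-Y_0$ satisfies*

$$\|\Psi_\eta\|_2\le C\eta\sqrt d,\qquad\|\nabla_y\Psi_\eta\|_2\le C\sqrt\eta\,D_y.$$

*Proof.* We will use the integration by parts formula

$$\int_{-\infty}^se^{r-s}\beta(r)\Phi(r)\,dr=\int_{-\infty}^se^{r-s}\Big(\int_r^s\beta\Big)(\Phi+\dot\Phi)(r)\,dr. \tag{13}$$

**Step 1: values.** Subtract the equations (10) for $\eta$ and $0$. Split the integrand into $F(x^\eta(\bar r))-F(x(\bar r))$ and $F(x(\bar r))-F(x(r))$. The first part contributes at most $\rho\sup_r\|v^\eta(r)-v^0(r)\|_2$. The second contributes at most $C\eta\sqrt d$, by (13) with $\Phi=1$ and Lemma 5. Since $\rho<1$, this proves the first claim. It also gives

$$\|x^\eta(r)-x(r)\|_2\le C\sigma^2\eta\sqrt d. \tag{14}$$

**Step 2: smoothed Hessians.** For $\xi$ standard Gaussian and $w>0$, let

$$J_w(z)=\mathbb EJ(z+\sqrt w\xi)=w^{-1/2}\,\mathbb E[F(z+\sqrt w\xi)\xi^\top].$$

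Bessel's inequality gives $\|\mathbb E[\psi\xi^\top]\|_F^2\le\mathbb E|\psi|^2$ for any random vector $\psi$. Since $F$ is 1-Lipschitz,

$$\|J_w(z)-J_w(z')\|_F\le|z-z'|/\sqrt w. \tag{15}$$

Consider consecutive grid points $r_0$ and $r_1=r_0+\eta$. Let $\mathbb E_0$ denote conditioning on $\zeta$ up to time $r_0$. Put

$$w(r)=\sigma^2(1-e^{2(r-r_1)}),\qquad z(r)=y+e^{r-r_1}(x(r)-y).$$

In Itô's formula for $J_{w(r)}(z(r))$, the second-order term cancels the derivative in $w$. The remaining drift is the derivative of $J_{w(r)}$ in the direction $e^{r-r_1}\sigma^2F(x(r))$. Letting $r\uparrow r_1$ and using (11) and (15), we get

$$\big\|\mathbb E_0J(x(r_1))-J_{w(r_0)}(z(r_0))\big\|_2\le C\int_{r_0}^{r_1}\frac{\sigma^2D_y}{\sqrt{w(r)}}\,dr\le C\sqrt\eta\,D_y.$$

The discrete state $x^\eta(r_1)$ is conditionally Gaussian, with covariance $w(r_0)I$ and mean

$$y+e^{-\eta}(x^\eta(r_0)-y)+\sigma^2(1-e^{-\eta})F(x^\eta(r_0)).$$

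By (11) and (14), this mean is within $C\sigma^2\eta D_y$ of $z(r_0)$ in $L^2$. A second use of (15) gives

$$\big\|\mathbb E_0[J(x^\eta(r_1))-J(x(r_1))]\big\|_2\le C\sqrt\eta\,D_y.$$

After subtracting these conditional means, the differences $J(x^\eta(r_1))-J(x(r_1))$ at distinct grid points are orthogonal in $L^2$. Each has norm at most $2\sqrt d$. Summing them with weights at most $\eta$, and adding the bound of Lemma 5, yields

$$\Big\|\int_r^s[J(x^\eta(\bar t))-J(x(t))]\,dt\Big\|_2\le C(1+s-r)\sqrt\eta\,D_y. \tag{16}$$

**Step 3: Jacobians.** Put $\Phi^\eta=\nabla_yx^\eta$ and $\Phi=\nabla_yx$. Both have operator norm at most $\kappa$, and $\dot\Phi=I-\Phi+\sigma^2J(x)\Phi$ has operator norm at most $C$. Differentiating (10) expresses $\nabla_y(v^\eta-v^0)(s)$ as the integral against $e^{r-s}dr$ of

$$J(x^\eta(\bar r))(\Phi^\eta-\Phi)(\bar r)+J(x^\eta(\bar r))\big(\Phi(\bar r)-\Phi(r)\big)+\big[J(x^\eta(\bar r))-J(x(r))\big]\Phi(r).$$

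The first term contributes at most $\rho\sup_r\|\nabla_y(v^\eta-v^0)(r)\|_2$, and this supremum is finite. The second contributes at most $C\eta\sqrt d$. The third contributes at most $C\sqrt\eta D_y$, by (13) and (16). Absorbing the first term proves the second claim. ∎

Let $P$ be Wiener measure reweighted by $e^{f(X_1)}/Z$, with all the processes $\zeta$ independent of $X$. We use the standard description of this Doob transform (Föllmer, 1985). With $u_t=u(t,X_t)$, there is a $P$-Brownian motion $B$ such that

$$dX_t=u_t\,dt+dB_t,\qquad f(X_1)-\log Z=\int_0^1u_t\cdot dX_t-\frac12\int_0^1|u_t|^2dt. \tag{17}$$

Given $X_{t_0}=y$, the endpoint $X_1$ has density proportional to $e^f\mathcal N(y,(1-t_0)I)$. Given both points, the path between them is a Brownian bridge.

**Lemma 7.** *For a block $I=[t_0,t_0+\delta)$, conditionally on the past and on $X_{t_0}=y$,*

$$\mathbb E_P\int_I|\hat u_t-u_t|^2dt\le C\delta L^22^{-L}D_y^2.$$

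*Proof.* All expectations are conditional. Write $\|\phi\|_I^2=\delta^{-1}\int_I\mathbb E_P|\phi_t|^2dt$. The endpoint $X_1$ has the law of $x(0)$ in (10) with $\sigma^2=1-t_0$. So (11) gives $\|X_1-y\|_2\le C\sqrt{1-t_0}\,D_y$, and hence $\|X_t\|_2\le CD_y$.

The absolute coefficients of the chains in (6) sum to at most $CL^2$. By (11), replacing every $Y_\eta^T$ with $Y_\eta$ therefore costs at most $CL^2e^{-L}D_y\le C2^{-L/2}D_y$. We make this replacement.

Given $X_1$, write $X_t=m_t+s_t\xi_t$, where $\xi_t$ is standard Gaussian and

$$m_t=y+\frac{t-t_0}{1-t_0}(X_1-y),\qquad s_t^2=\frac{(t-t_0)(1-t)}{1-t_0}.$$

Put $\sigma_t=\sqrt{1-t}$ and $\omega(t)=\sqrt{t-t_0}-\sqrt{1-t}$. Differentiation shows that the increments of $s_t$, $\sigma_t$ and $t/\sqrt{1-t_0}$ are each at most twice those of $\omega$ in absolute value.

Fix $t,t'\in I$ and let $s=\min(s_t,s_{t'})$. In both $\Psi_\eta[t]$ and $\Psi_\eta[t']$, replace the parameters by the common values $(\sigma_t,m_t,s)$. By (12), this costs at most $CD_y|\omega(t)-\omega(t')|$ in $L^2$. What remains is

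$$\Psi_\eta(\sigma_t,m_t+s\xi_t)-\Psi_\eta(\sigma_t,m_t+s\xi_{t'}),$$

which vanishes if $s=0$. Otherwise $\xi_t$ and $\xi_{t'}$ have cross-covariance $\varrho I$ with $\varrho\in[0,1]$. The Hermite expansion and the inequality $1-\varrho^k\le k(1-\varrho)$ give

$$\mathbb E|\phi(\xi_t)-\phi(\xi_{t'})|^2\le2(1-\varrho)\,\mathbb E\|\nabla\phi(\xi_t)\|_F^2$$

for every Lipschitz $\phi$. A bridge increment has variance at most $|t-t'|$ per coordinate, so $2(1-\varrho)s^2\le|t-t'|$. Apply these facts given $X_1$ and $\zeta$, and then use Lemma 6. We obtain

$$\|\Psi_\eta[t]-\Psi_\eta[t']\|_2^2\le CD_y^2\big(\eta|t-t'|+|\omega(t)-\omega(t')|^2\big). \tag{18}$$

Let $\tau=\delta2^{-l}$ with $l\le L$. The increment of $\sqrt{t-t_0}$ over the $i$-th cell of length $\tau$ is at most $\sqrt{\tau/i}$. The same holds for $\sqrt{1-t}$, counting cells from the right end of $I$. Hence

$$\delta^{-1}\int_I|\omega(t)-\omega(t_l)|^2dt\le C\delta(l+1)4^{-l}\le C4^{-l}.$$

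Combining (18) with the first bound of Lemma 6 gives

$$\|\Psi_\eta[t]-\Psi_\eta[t_l]\|_I^2\le CD_y^2\min(\eta^2,\ \eta2^{-l}+4^{-l})\le CD_y^2\,\eta2^{-l}.$$

For $j\ge1$ we have $H_j=\Psi_{2^{-j}}-\Psi_{2^{1-j}}$. Therefore

$$\|H_j[t]-H_j[t_l]\|_I^2+\|H_{jl}\|_I^2\le CD_y^2\,2^{-j-l}. \tag{19}$$

For $l=0$, the bound on $H_{j0}$ uses Lemma 6 directly. For $j=0$, (19) follows from (11), (12) and $\|X_t-X_{t'}\|_2\le CD_y\sqrt{|t-t'|}$.

Given $X$, the copies in (6) are independent. By (19), the variance of $\hat u$ contributes at most $CL^22^{-L}D_y^2$ to $\|\hat u-u\|_I^2$. The mean telescopes:

$$\mathbb E_P[\hat u_t|X]-u_t=\mathbb E_P\Big[\Psi_{2^{-L}}[t]+\sum_{j=0}^L\big(H_j[t_{L-j}]-H_j[t]\big)\,\Big|\,X\Big].$$

By Lemma 6 and (19), its $\|\cdot\|_I$ norm is at most $CL2^{-L/2}D_y$. ∎

### B.4 Log-Concave Distributions: Main Result

*Proof of Theorem 3.*

**Step 1: upper bound on the SNR.** For $d\ge2$, apply Theorem 2(i) with $\lfloor d/2\rfloor$ eigenvalues equal to $a$ and the rest equal to $b$. Then $R=2$ and $V\ge\ell^2(d-1)/4$, which gives the right inequality in (7). The case $d=1$ is absorbed into $C$.

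For normalized targets, use the eigenvalues $a,\sqrt{ab},b$. We have

$$\nu(a)\nu(b)-\nu(\sqrt{ab})^2=\alpha(1-\alpha)(\sqrt b-\sqrt a)^2\ne0,$$

so $\Delta=|\ell_1-2\ell_2+\ell_3|$ is positive. By enlarging $C$, we may assume $N\le d/24$. Choose all three multiplicities to be at least $d/4$.

Let $\theta=\min(1/96,\Delta/36)$ and $m=\lfloor\theta d/N\rfloor$. Take $j=\pm m(1,-2,1)$, with the sign that makes $\sum_rj_r\ell_r=-\Delta m$. This change preserves the determinant, and $k_r-N-2|j_r|\ge d/6$. Lemma 4 gives

$$\mathrm{SNR}\le2\exp(-\Delta m+18Nm^2/d)\le2e^{-\Delta m/2}\le Ce^{-cd/N}.$$

**Step 2: tails and bounded budgets.** The curvature bounds imply

$$e^f\mathcal N(0,I)/Z\le\kappa^{d/2}\mathcal N(0,\kappa I).$$

A single importance sample from $\mathcal N(0,\kappa I)$ thus has $\mathbb EW^3\le\kappa^dZ^3$. This proves (8) for $N$ below any fixed constant.

The same density bound and the bridge representation give $\mathbb E_Pe^{c|X_t|^2}\le e^{Cd}$ for all $t$. By Jensen's inequality,

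$$\mathbb E_Pe^{\theta|X_t|^2}\le e^{C\theta d}\qquad(0\le\theta\le c). \tag{20}$$

**Step 3: from weights to drift errors.** For larger $N$, use the diffusion estimator with the largest $L$ for which its query bound $CL^72^L$ is at most $N$. Then $\epsilon:=L^22^{-L}\le C\log^9(2N)/N$.

Put $e_t=u_t-\hat u_t$. By (4) and (17), under $P$,

$$\log(W/Z)=\int_0^1e_t\cdot dB_t+\frac12\int_0^1|e_t|^2dt.$$

The process $\exp(4\int e\cdot dB-8\int|e|^2dt)$ is a nonnegative local martingale, so its mean is at most one. The change of measure in Appendix A and Cauchy–Schwarz give

$$\frac{\mathbb EW^3}{Z^3}=\mathbb E_P(W/Z)^2\le\Big(\mathbb E_P\exp\Big(10\int_0^1|e_t|^2dt\Big)\Big)^{1/2}. \tag{21}$$

**Step 4: exponential moments.** We use the following consequence of the Gaussian logarithmic Sobolev inequality (Herbst's argument; see Aida et al., 1994). If $\phi$ is a $\Gamma$-Lipschitz function of standard Gaussian noise, then

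$$\mathbb Ee^{\lambda\phi^2}\le\exp\Big(\frac{\lambda\,\mathbb E\phi^2}{1-2\lambda\Gamma^2}\Big)\qquad(0\le2\lambda\Gamma^2<1). \tag{22}$$

The noise may include a Brownian path, with the Cameron–Martin norm. To see (22), put $k(\lambda)=\log\mathbb Ee^{\lambda\phi^2}$. The logarithmic Sobolev inequality gives $\lambda(1-2\lambda\Gamma^2)k'\le k$, and this integrates to (22).

Fix a block $I$ and condition on the past. The quantity $\phi_I=(\int_I|e_t|^2dt)^{1/2}$ is a function of the increments of $B$ on $I$ and of the fresh processes $\zeta$. Only finitely many values $\zeta(r)$ are used. Each has covariance identity, so they can all be written as 1-Lipschitz linear functions of one standard Gaussian vector.

Since $u(t,\cdot)$ is $\kappa$-Lipschitz, Grönwall's inequality shows that $X_t$ is $e^\kappa$-Lipschitz in $B$. Every chain in (6) is $\kappa$-Lipschitz in the supremum norm of its input. Hence $e_t$ is $CL^2$-Lipschitz in the noise, and $\phi_I$ is $CL^2\sqrt\delta$-Lipschitz. Choose $C_0$ so that this last constant is at most $1/\sqrt{80}$.

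Equation (22) and Lemma 7 now give

$$\mathbb E_P[e^{20\phi_I^2}\mid\text{past}]\le e^{\beta_I},\qquad\beta_I=C\epsilon\delta\,(d+|X_{t_0}|^2).$$

Iterating over the blocks gives $\mathbb E_P\exp\sum_I(20\phi_I^2-\beta_I)\le1$. By Cauchy–Schwarz,

$$\mathbb E_P\exp\Big(10\sum_I\phi_I^2\Big)\le\Big(\mathbb E_P\exp\sum_I\beta_I\Big)^{1/2}\le e^{C\epsilon d}.$$

The last inequality uses Jensen's inequality over the $1/\delta$ blocks and then (20), which applies once $N$ exceeds a constant. Together with (21), this proves (8).

**Step 5: lower bound on the SNR.** Let $\pi=h/Z$. We have $\|g(z)\|\le C|z|^2$, and (20) with $\theta=c/d$ gives $\mathbb E_\pi|z|^8\le Cd^4$. By Cauchy–Schwarz, (3) and (8),

$$\mathbb E\|G\|^2\le(\mathbb EW^3)^{1/2}\big(Z\,\mathbb E_\pi\|g\|^4\big)^{1/2}\le Cd^2Z^2\exp\big(Cd\log^9(2N)/N\big).$$

The trace of $g(z)$ lies between $(a-1)|z|^2$ and $(b-1)|z|^2$. Integration by parts gives $\mathbb E_\pi|z|^2\ge d/\nu_+$. Since $1\notin[a,b]$, it follows that $|\operatorname{tr}\mu|\ge cZd$. Therefore $\|\mu\|^2\ge(\operatorname{tr}\mu)^2/d\ge cZ^2d$. Dividing by the bound on $\mathbb E\|G\|^2$ gives the left inequality in (7). ∎
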